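\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\con}{con}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf A Sharp Curvature Threshold for\\
Coderivative Tests of Primal-Dual Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benko and Rockafellar showed that, under variational sufficiency,
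coderivatives can take the place of strict graphical derivatives in testing
whether a primal-dual pair is a single-valued Lipschitz function of the
parameters. We determine how much negative curvature this replacement
tolerates. The problems treated are finite-dimensional and continuously
prox-regular, with nearby primal-dual pairs isolated. Under twice
epi-differentiability, that isolation follows from the coderivative test itself.

The test is conclusive if the eigenvalues of the coderivative lie in
$[-\rho,-\alpha]\cup[\beta,\infty)$ with $\alpha,\beta>0$ and
$3\rho<4\alpha+\beta$. In particular, the Aubin property forces local
uniqueness when its modulus times the prox-regularity constant is below $5/3$.
These bounds hold in every dimension and cannot be improved. At
$3\rho=4\alpha+\beta$ there are two planar problems with the same coderivative,
of which only one is stable. The proof bounds the homology of a subset of a
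sphere that survives a thickening by more than sixty degrees. It also shows
that a gradient mapping of bounded length distortion is locally invertible when
the ratio of its upper and lower constants is below $3$. The sharp ratio for
general mappings is known to be $2$.
\end{abstract}

\section{Introduction}

For a $\cC^2$ function $f$ with $\nabla f(\bar x)=0$, a nonsingular Hessian
guarantees two things. Solutions to $\nabla f(x)=v$ persist and move at a
Lipschitz rate as $v$ varies, and there is just one of them near $\bar x$. The
signs and sizes of the eigenvalues play no part. Without smoothness, the first
property can hold while the second fails. That happens at the origin for
\begin{equation}\label{triangle}
 f(x)=4\Big[\max_{j=1,2,3}e_j\cdot x\Big]^2-\frac52|x|^2,
\end{equation}
where $e_1=(1,0)$, $e_2$ and $e_3$ are unit vectors in $\R^2$ at angles of
$120^\circ$. The curvatures of this function, in a sense made precise below,
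lie in $[-5,-3]\cup[3,\infty)$. We will show that, among prox-regular problems
with isolated solutions in any number of variables, it is an extreme case. With
$-5$ replaced by any larger number, uniqueness could not fail.

We work in the format of Benko and Rockafellar \cite{BR}. For a closed proper
function $\phi$ on $\R^n\times\R^m$, the problems of minimizing
$\phi(x,u)-v\cdot x$ in $x$ have the primal-dual mapping
\begin{equation}
 \bar M(v,u)=\{(x,y)\mid (v,y)\in\partial\phi(x,u)\},
 \qquad\text{with } (\bar x,\bar y)\in\bar M(0,0)\text{ fixed}.
\end{equation}
The case $m=0$ is allowed, and the notation of variational analysis is that of
\cite{VA}. Throughout, $\phi$ is {\it continuously prox-regular\/} at
$(\bar x,0)$ for $(0,\bar y)$ with a constant $r\ge0$. That is, $\phi$ is
subdifferentially continuous there, and
\begin{equation}\label{prox}
 \phi(\tilde w)\ge\phi(w)+p\cdot(\tilde w-w)-\frac r2|\tilde w-w|^2
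\end{equation}
for all $w,\tilde w$ near $(\bar x,0)$ and $p\in\partial\phi(w)$ near
$(0,\bar y)$. Local optimality of $\bar x$ is not assumed. We abbreviate the
limiting coderivative $D^*[\partial\phi](\bar x,0\,|\,0,\bar y)$ to
$D^*\partial\phi$, so that $(v',y')\in D^*\partial\phi(x',u')$ means that
$(v',y',-x',-u')$ is normal to $\gph\partial\phi$ at $(\bar x,0,0,\bar y)$.
Localizations and the Aubin property of $\bar M$ are always taken at $(0,0)$
for $(\bar x,\bar y)$.

By the Mordukhovich criterion \cite[9.40]{VA}, $\bar M$ has the Aubin property
if and only if
\begin{equation}\label{cod}
 (0,y')\in D^*\partial\phi(x',0)\quad\Longrightarrow\quad(x',y')=(0,0).
\end{equation}
The same implication with the strict graphical derivative $D_*$ in place of
$D^*$ characterizes the existence of a single-valued Lipschitz continuous
localization \cite[Theorem 3.1]{BR}. Under the variational sufficient condition
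for local optimality, the two criteria agree \cite[Theorem 3.5]{BR}, the reason
being local monotonicity \cite[Theorem 2.7]{BR}. Benko and Rockafellar raise the
question of how the two derivatives are related. Here we ask how far from
monotonicity the agreement of the criteria persists.

Other cases of agreement come from special structure. They include polyhedral
constraints (Dontchev and Rockafellar \cite{DR}), $\cC^2$-cone reducible
constraints (Ma and Sun \cite{MS}), and strict proto-differentiability (see
Gfrerer and Outrata \cite{GO}). Examples where the Aubin property holds without
uniqueness are in \cite{KK} and \cite{MS}. The work closest to ours is by Ouyang
and Milzarek \cite{OM}. For definable $\phi$ with $m=0$, they show that the
Aubin property brings uniqueness exactly when the set of unit directions of
negative curvature has Euler characteristic $0$ or $2$. Our condition controls
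the topology of such sets by three numbers read from the coderivative, and it
needs no definability.

\begin{definition}[coderivative spectrum]
The spectrum of the problem at $(\bar x,\bar y)$ is the closed set
\[
 \Lambda=\{\lambda\in\R\mid(\lambda x',y')\in D^*\partial\phi(x',0)
 \text{ for some }(x',y')\ne(0,0)\}.
\]
\end{definition}

For a $\cC^2$ function $\phi$, this is the spectrum of
$\nabla^2_{xx}\phi(\bar x,0)$. In the composite case
$\phi(x,u)=f_0(x)+g(F(x)+u)$, with $g$ convex, $f_0$ and $F$ of class $\cC^2$,
and $L(x,y)=f_0(x)+y\cdot F(x)$, the relation in the definition reads, by
\cite[Theorem 4.1]{BR},
\begin{equation}\label{gnlp}
 \nabla^2_{xx}L(\bar x,\bar y)x'+\nabla F(\bar x)^*y'=\lambda x',\qquad
 y'\in D^*[\partial g](F(\bar x)\,|\,\bar y)(\nabla F(\bar x)x').
\end{equation}
Criterion \eqref{cod} says that $0\notin\Lambda$. Together with variational
sufficiency, it forces $\Lambda\subset(0,\infty)$. We will allow negative
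elements, and will use the following property:
\begin{equation}\label{iso}
 \begin{array}{l}
 \text{for all }(x,u,v,y)\in\gph\partial\phi\text{ near }(\bar x,0,0,\bar y),\\
 \text{the pair }(x,y)\text{ is an isolated point of }\bar M(v,u).
 \end{array}
\end{equation}
This is necessary for a single-valued localization. It follows from \eqref{cod}
whenever $\phi$ is twice epi-differentiable at the nearby points of
$\gph\partial\phi$ (Proposition~\ref{epi}). That covers fully amenable
functions, in particular the piecewise linear-quadratic models of \cite{BR},
and by \cite{OM} it covers definable functions.

\begin{theorem}[uniqueness from a spectral gap]\label{main}
Suppose that, for numbers $\rho\ge\alpha>0$ and $\beta>0$,
\begin{equation}\label{gap}
 \Lambda\subset[-\rho,-\alpha]\cup[\beta,\infty).
\end{equation}
If $3\rho<4\alpha+\beta$, then $\bar M$ has a single-valued Lipschitz continuous
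localization if and only if \eqref{iso} holds.
\end{theorem}

For instance, when $\beta\ge3\rho$ it doesn't matter how close the negative
part of the spectrum comes to zero. The case $\alpha=\beta$ can be put in terms
of familiar constants.

\begin{corollary}[the five-thirds rule]\label{five}
Suppose that \eqref{iso} holds and that $\bar M$ has the Aubin property with
modulus $\kappa$. If $r\kappa<5/3$, then $\bar M$ has a single-valued Lipschitz
continuous localization. For the function \eqref{triangle}, with $m=0$, one has
\eqref{iso} and $r\kappa=5/3$, and there is no such localization.
\end{corollary}

At the threshold, \eqref{cod} stops being sufficient, and no other condition on
the coderivative at the reference point can characterize stability.

\begin{theorem}[failure at the threshold]\label{sharp}
Let $\alpha,\beta>0$ and $3\rho=4\alpha+\beta$. Among the functions
$\phi(x,u)=f_0(x)+g(x+u)$ with $f_0$ quadratic and $g$ finite, convex and twice
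epi-differentiable, there are the following examples. All of them satisfy
\eqref{iso} and \eqref{gap} at $(\bar x,\bar y)=(0,0)$.
\begin{itemize}
\item[\rm(a)] For each $n\ge2$, there is one with $g$ piecewise linear-quadratic
for which every neighborhood of $(\bar x,\bar y)$ contains at least
$2^{\lfloor n/2\rfloor}$ elements of $\bar M(v,0)$, for suitable arbitrarily
small $v$.
\item[\rm(b)] For $n=2$, there are two with the same $f_0$ and the same
coderivative $D^*\partial\phi$, such that $\bar M$ has a single-valued Lipschitz
continuous localization for one of them but not for the other.
\end{itemize}
\end{theorem}

Since Theorem~\ref{main} relies on \eqref{iso}, it does not settle the
conjecture in \cite{DMN} about metric regularity at general local minimizers.
Its contribution is to stationary pairs with negative curvature. We do not know
whether \eqref{iso} follows from its other hypotheses.

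Section 2 contains the main step, a bound on the degree of a gradient mapping.
It also compares that bound with the nearest quantitative result we know, due
to Kauranen, Luisto and Tengvall \cite{KLT}. Section 3 derives
Theorem~\ref{main}, and Section 4 builds the examples.

\section{A degree bound for gradient mappings}

This section is about functions on a space $\R^N$, with no parameters. Homology
is singular homology with coefficients in $\mathbb Z_2$. We write $H_*$ for the
direct sum over all degrees and $\tilde H_*$ for its reduced version; see
\cite{Hatcher}. When a continuous mapping $G$ into $\R^N$ has an isolated zero
at the origin, $\deg G$ is its Brouwer degree on a small ball there.

The constants in this paper all come from the angle $\pi/3$ in the first lemma.
Its proof adapts the cup product argument used by Farber \cite{Farber} for
motion planning, and by Grant, Lupton and Oprea \cite{GLO} to recognize spheres.
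The angle was suggested by Petrunin's sphere theorem for submanifolds with small
normal curvature \cite{Pet}. Here the set is arbitrary.

\begin{lemma}[thickening by more than sixty degrees]\label{sixty}
Let $A$ be a nonempty subset of the unit sphere $S$ in $\R^N$, let $d$ be
angular distance, and let $\pi/3<\theta<\pi/2$. Put
$U=\{y\in S\mid d(y,A)<\theta\}$. Then the inclusion $i:A\to U$ induces a linear
mapping $\tilde H_*(A)\to\tilde H_*(U)$ of rank at most one.
\end{lemma}

\begin{proof}
Since $3\theta>\pi$, the product $A\times A$ is covered by its open subsets
\[
 W_+=\{(a,a')\mid d(a,a')<2\theta\},\qquad
 W_-=\{(a,a')\mid d(-a,a')<\theta\}.
\]
On $W_+$, the shortest arc from $a$ to $a'$ stays in $U$ and varies
continuously. If $\{a\}\times A\subset W_+$ for some $a$, these arcs deform $i$
to a constant, and the rank is zero. Otherwise every $a\in A$ has a partner $a'$
with $(a,a')\in W_-$, so $j(a)=-a$ defines a mapping $j:A\to U$. On $W_-$, the
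shortest arc from $-a$ to $a'$ stays in $U$ and varies continuously.

These two homotopies show that, for any cohomology classes $\xi,\eta$ of $U$,
\[
 i^*\xi\times1+1\times i^*\xi\ \text{ vanishes on }W_+,\qquad
 j^*\eta\times1+1\times i^*\eta\ \text{ vanishes on }W_-.
\]
The cup product of these two classes comes from
$H^*(A\times A,W_+\cup W_-)=0$. Therefore
\[
 (i^*\xi\smile j^*\eta)\times1+i^*\xi\times i^*\eta+j^*\eta\times i^*\xi
 +1\times(i^*\xi\smile i^*\eta)=0.
\]
Evaluate this on $\sigma\times\sigma'$ for homogeneous
$\sigma,\sigma'\in\tilde H_*(A)$. The class $1$ vanishes on reduced homology,
which leaves
\begin{equation}\label{cup}
 \langle\xi,i_*\sigma\rangle\langle\eta,i_*\sigma'\rangle
 =\langle\eta,j_*\sigma\rangle\langle\xi,i_*\sigma'\rangle .
\end{equation}
If $i_*\sigma$ and $i_*\sigma'$ were linearly independent, we could choose $\xi$
and $\eta$ with
$\langle\xi,i_*\sigma\rangle=\langle\eta,i_*\sigma'\rangle=1$ and
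$\langle\xi,i_*\sigma'\rangle=0$. That contradicts \eqref{cup}.
\end{proof}

To connect this with functions that need not be homogeneous, we use a flow that
decreases a whole family of functions at once.

\begin{lemma}[simultaneous descent]\label{flow}
Let $q$ have a Lipschitz continuous gradient on $\R^N$, with $q(0)=0$ and
$\nabla q(0)=0$, and put $q_s=q-\frac s2|\cdot|^2$. Suppose there are a compact
interval $J$ and $\gamma>0$ such that $|\nabla q_s(x)|\ge\gamma|x|$ for all $x$
and all $s\in J$. Then there is a continuous flow $\Phi_t$ on $\R^N$ along which
every $q_s$, $s\in J$, is nonincreasing. For $C$ compact and $s,s'\in J$, it
satisfies:
\begin{itemize}
\item[\rm(a)] for each $\epsilon>0$, $\Phi_t(C)\subset\{q_s<\epsilon\}$ when $t$
is large;
\item[\rm(b)] if $C\subset\{q_{s'}<0\}$, then $q_s\circ\Phi_t\to-\infty$
uniformly on $C$ as $t\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
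Let $V(x)$ be the point of least norm in the segment
$\{\nabla q_s(x)\mid s\in J\}$. For $x\ne0$ it equals $\nabla q(x)-s(x)x$, where
$s(x)$ is the projection of $x\cdot\nabla q(x)/|x|^2$ on $J$. Thus $V$ is locally
Lipschitz away from $0$, and $|V(x)|$ is bounded by a multiple of $|x|$. The
equation $\dot x=-V(x)$ then defines a continuous global flow fixing $0$. By the
least norm property,
\[
 \nabla q_s(x)\cdot V(x)\ge|V(x)|^2\ge\gamma^2|x|^2\qquad\text{for } s\in J.
\]
Take $c$ with $|q_s(x)|\le c|x|^2$ for all $x$ and all $s\in J$. Wherever one of
these functions has absolute value at least $\epsilon$, all of them decrease at
a rate of at least $\gamma^2\epsilon/c$. This gives (a). It also gives (b), since
a bound $q_{s'}\le-\epsilon$ on $C$ persists along the flow.
\end{proof}

We will use such flows in the following way. Let $X\subset Y$, where $Y$ is
forward invariant and every compact subset of $Y$ is carried into $X$ at all
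large times. Then $H_*(X)\to H_*(Y)$ is onto, because cycles have compact
support. If $X$ is forward invariant too, the mapping is an isomorphism, because
bounding chains can be moved as well.

The next fact is a form of the Poincar\'e--Hopf formula. For homogeneous
definable functions it is the degree formula used in \cite{OM}. See also
\cite{GT} for local Morse theory with Lipschitz gradients.

\begin{lemma}[degree and negative values]\label{hopf}
Let $q$ satisfy the assumptions of Lemma~\ref{flow} with $J=\{0\}$, and let
$\Omega=\{q<0\}$. Then $\deg\nabla q$ is the Euler characteristic of the pair
$(\R^N,\Omega)$. In particular $\deg\nabla q=1$ if $\Omega=\emptyset$, and
$|\deg\nabla q|\le\dim\tilde H_*(\Omega)$ otherwise.
\end{lemma}

\begin{proof}
Mollify $q$ with a narrow symmetric kernel, and add a small generic linear
function that is cut off outside a large ball. This produces a $\cC^\infty$
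function $\hat q$ with only nondegenerate critical points, such that
$|\hat q-q|\le1$ and $|\nabla\hat q-\nabla q|\le1$ everywhere. Since
$|\nabla\hat q(x)|\to\infty$ as $|x|\to\infty$, the critical points are finite
in number and the Palais--Smale condition holds. The sum of $(-1)^{\rm index}$
over them is $\deg\nabla q$. By Morse theory \cite[Chapter 8]{MW}, this sum is
the Euler characteristic of $(\R^N,\{\hat q\le-c\})$ for large $c$. Now consider
\[
 \{\hat q\le-c-2\}\subset\{q\le-c-1\}\subset\{\hat q\le-c\}\subset\Omega .
\]
The inclusion of the first set in the third is an isomorphism in homology, there
being no critical values in between. So is the inclusion of the second in the
fourth, by Lemma~\ref{flow}(b). Hence all three inclusions are isomorphisms in
homology, and the formula follows.
\end{proof}

\begin{theorem}[degree bound under a cross-ratio condition]\label{degree}
Let $h$ have a Lipschitz continuous gradient near $0\in\R^N$, with
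$\nabla h(0)=0$. Let $\nu_1\le\nu_2<\nu_3\le\nu_4$ and $\gamma>0$. Suppose that,
on a neighborhood of $0$,
\begin{equation}\label{hyp}
 \nu_1I\preceq\nabla^2h\preceq\nu_4I\ \text{ a.e.},\qquad
 |\nabla h(z)-\nu z|\ge\gamma|z|\ \text{ for all }\nu\in[\nu_2,\nu_3].
\end{equation}
If
\begin{equation}\label{cross}
 (\nu_3-\nu_1)(\nu_4-\nu_2)>4(\nu_2-\nu_1)(\nu_4-\nu_3),
\end{equation}
then $|\deg(\nabla h-\nu I)|\le1$ for all $\nu\in[\nu_2,\nu_3]$.
\end{theorem}

\begin{proof}
{\it Step 1: passage to a conjugate pair.}
The degree is the same for all $\nu\in[\nu_2,\nu_3]$, by homotopy. Take
$h(0)=0$. Along some sequence $t\searrow0$, the functions $t^{-2}h(t\,\cdot)$
converge locally uniformly together with their gradients. The limit satisfies
\eqref{hyp} on all of $\R^N$ and gives the same degree, so we may assume that
\eqref{hyp} holds globally. Decrease $\nu_1$ and increase $\nu_4$ slightly,
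keeping \eqref{cross}. Then $k=\frac{\nu_4}2|\cdot|^2-h$ is strongly convex, and
$\nabla k$ has a Lipschitz constant less than $\nu_4-\nu_1$. Consequently, for
any $c>0$, the function
\[
 \psi=c\Big[(\nu_4-\nu_1)k^*-\frac12|\cdot|^2\Big]
\]
is strongly convex with a Lipschitz continuous gradient, and so is its conjugate
$\psi^*$. Both vanish at $0$ along with their gradients. The relation
$y=\nabla\psi(x)$ is parameterized by
\[
 x=\nu_4z-\nabla h(z),\qquad y=c\,[\nabla h(z)-\nu_1z],
\]
where $z\mapsto x$ and $z\mapsto y$ are bi-Lipschitz homeomorphisms of $\R^N$.
In these terms,
\begin{equation}\label{pencil}
 y-\lambda x=(c+\lambda)[\nabla h(z)-\nu z]
 \qquad\text{for}\quad\lambda=c\,\frac{\nu-\nu_1}{\nu_4-\nu}.
\end{equation}
As $\nu$ runs over $[\nu_2,\nu_3]$, the number $\lambda$ runs over a positive
interval. By \eqref{cross}, the ratio of its endpoints exceeds $4$. Choose $c$
so that the interval is $[a,1/a]$. Then $0<a<1/2$.

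By \eqref{hyp} and \eqref{pencil}, Lemma~\ref{flow} applies to $q=\psi$ with
$J=[a,1]$. It also applies to $q=-\psi^*$ with $J=[-1,-a]$, since in that case
$\nabla q_s(y)=|s|y-x$. Define
\[
 \Omega_1=\{\psi<\tfrac12|\cdot|^2\},\qquad
 \Omega_2=\{\psi^*>\tfrac12|\cdot|^2\},\qquad
 \Omega_3=\{\psi^*>\tfrac a2|\cdot|^2\}.
\]
Fenchel's inequality gives $\Omega_1\subset\Omega_2\subset\Omega_3$. By
\eqref{pencil} with $\lambda=1/a$, the degree to be estimated is, up to sign,
that of the gradient of $\frac a2|\cdot|^2-\psi^*$. In view of Lemma~\ref{hopf},
we may assume that $\Omega_3\ne\emptyset$ and need only prove
\begin{equation}\label{goal}
 \dim\tilde H_*(\Omega_3)\le1.
\end{equation}

{\it Step 2: moving cycles into $\Omega_1$.}
The mapping $H_*(\Omega_2)\to H_*(\Omega_3)$ is onto, by Lemma~\ref{flow}(b) for
$-\psi^*$. Next we use the inequality underlying Toland's duality \cite{Toland},
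\[
 \tfrac12|y|^2-\psi^*(y)\le\psi(x)-\tfrac12|x|^2+\tfrac12|x-y|^2,
\]
which is an equation when $x=\nabla\psi^*(y)$. For $y\in\Omega_2$ and that $x$,
the right side is negative. It stays negative as $y$ moves along the segment
toward the fixed point $x$. So $x\in\Omega_1$, and the segment lies in
$\Omega_2$. The identity of $\Omega_2$ is thereby homotopic to a mapping into
$\Omega_1$, and $H_*(\Omega_1)\to H_*(\Omega_2)$ is onto.

{\it Step 3: moving cycles to the unit sphere.}
Since $a<1/2$, there are $\epsilon>0$ and $\ell>1$ with
$\epsilon+\frac a2\ell^2\le\frac14$. Consider the open sets
\[
 X=\{\psi<\tfrac a2|\cdot|^2+\epsilon\},\qquad
 X_0=\{x\in X\mid|x|<\ell\},\qquad X_1=\{x\in X\mid|x|>1\}.
\]
By Lemma~\ref{flow}(a) for $\psi$, the set $X$ has the homology of a point. We
have $X_1\subset\Omega_1$, because $\frac a2+\epsilon<\frac12$. On any compact
subset of $\Omega_1$, the function $\psi-\frac a2|\cdot|^2$ tends uniformly to
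$-\infty$ along the flow, so that subset is carried into $X_1$. Thus
$H_*(X_1)\to H_*(\Omega_1)$ is onto.

In particular $X_1\ne\emptyset$. As $X$ is connected and contains $0$, the set
$\Sigma=X_0\cap X_1$ is nonempty too. The reduced Mayer--Vietoris sequence for
$X=X_0\cup X_1$ shows that $\tilde H_*(\Sigma)\to\tilde H_*(X_1)$ is onto.

On $\Sigma$ we have $\psi<\frac14$. By convexity this persists along the segment
from $x\in\Sigma$ to $x/|x|$. That segment therefore lies in $\Omega_1$, and it
ends in
\[
 A=\{x\in S\mid\psi(x)\le\tfrac14\}\subset\Omega_1.
\]
Combining these facts with Step 2, we find that $A\ne\emptyset$ and that
$\tilde H_*(A)\to\tilde H_*(\Omega_3)$ is onto.

{\it Step 4: the angle.}
Define $\theta$ by $\cos\theta=\frac14+\frac a2$, so that
$\pi/3<\theta<\pi/2$. If $x\in A$, $y\in S$ and $d(x,y)<\theta$, then
\[
 \psi^*(y)\ge x\cdot y-\psi(x)>\cos\theta-\tfrac14=\tfrac a2 .
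\]
Hence the set $U$ of Lemma~\ref{sixty} lies in $\Omega_3$. The surjection in
Step 3 factors through $\tilde H_*(A)\to\tilde H_*(U)$, which has rank at most
one. This proves \eqref{goal}.
\end{proof}

A known topological fact turns the degree bound into uniqueness. A mapping is
{\it discrete\/} if all points of its fibers are isolated.

\begin{lemma}[injectivity from the degree]\label{inj}
Let $G$ be a continuous, open and discrete mapping from an open ball around $0$
in $\R^N$ into $\R^N$, with $G(0)=0$. If $|\deg G|\le1$, then $G$ is injective
near $0$.
\end{lemma}

\begin{proof}
By the theorem of \v Cernavski\u\i\ and V\"ais\"al\"a \cite{Vai},
\cite[Section I.4]{Rickman}, the local degrees of such a mapping are all nonzero
and have one sign. Take a small closed ball $B$ around $0$ containing no other
zero of $G$. For $b$ near $0$, the local degrees at the points of
$G^{-1}(b)\cap B$ add up to $\deg G$. So there is at most one such point.
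\end{proof}

A first consequence is an inverse function theorem. Consider a locally Lipschitz
mapping on a domain in $\R^N$, $N\ge2$, whose Jacobian has almost everywhere a
determinant of one sign and singular values in $[1,L]$. Up to a scaling and a
reflection, these are the mappings of {\it bounded length distortion\/}
\cite{MV}. Kauranen, Luisto and Tengvall \cite{KLT} proved that they are local
homeomorphisms when $L<2$, and that $2$ is sharp. (Their distortion constant is
our $\sqrt L$.) Symmetry of the Jacobian raises the threshold.

\begin{corollary}[gradients of bounded length distortion]\label{bld}
Let $h$ have a locally Lipschitz gradient on a domain in $\R^N$, $N\ge2$.
Suppose that almost everywhere $\det\nabla^2h$ has one fixed sign and the
eigenvalues of $\nabla^2h$ have absolute values in $[1,L]$. If $L<3$, then
$\nabla h$ is a local homeomorphism. This fails for $L=3$.
\end{corollary}

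\begin{proof}
By \cite{MV}, see also \cite{Luisto}, the mapping $\nabla h$ is open and
discrete, and each $z_0$ has a neighborhood on which
$|\nabla h(z)-\nabla h(z_0)|\ge|z-z_0|$. Normalize to $z_0=0$ and
$\nabla h(0)=0$. Theorem~\ref{degree} applies with
$(\nu_1,\nu_2,\nu_3,\nu_4)=(-L,-s,s,L)$ for any $s\in(L/3,1)$, and
Lemma~\ref{inj} gives the conclusion. For $L=3$, take the function in
Example~\ref{monkey} below and add $\frac12(z_3^2+\cdots+z_N^2)$.
\end{proof}

\section{Consequences for the primal-dual mapping}

We now bring $\gph\partial\phi$ into the form required by Theorem~\ref{degree}.
For a function $h$ with Lipschitz continuous gradient, let
$\overline\nabla{}^2h(z)$ be the set of limits of Hessians $\nabla^2h(z_k)$ as
$z_k\to z$. It is a compact set of symmetric matrices, and by \cite[9.62]{VA},
\begin{equation}\label{hess}
 \{H\xi\mid H\in\overline\nabla{}^2h(z)\}\subset D^*[\nabla h](z)(\xi)
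 \subset\{H\xi\mid H\in\con\overline\nabla{}^2h(z)\}.
\end{equation}

\begin{lemma}[proximal coordinates]\label{chart}
Let the closed proper function $f$ on $\R^N$ be continuously prox-regular at $0$
for $0$ with constant $r$. For every large enough $t>r$, there is a convex
function $h$ near $0$, with Lipschitz continuous gradient and $\nabla h(0)=0$,
such that
\[
 z\mapsto(w,p)=(\nabla h(z),\,z-t\nabla h(z))
\]
is a bi-Lipschitz parameterization of a neighborhood of $(0,0)$ in
$\gph\partial f$. Moreover:
\begin{itemize}
\item[\rm(a)] $p'\cdot w'\ge-r|w'|^2$ whenever
$p'\in D^*[\partial f](0\,|\,0)(w')$;
\item[\rm(b)] if $\nu>0$ is an eigenvalue of a matrix in
$\overline\nabla{}^2h(0)$, then
$(\nu^{-1}-t)w'\in D^*[\partial f](0\,|\,0)(w')$ for some $w'\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
Add the indicator of a small closed ball to $f$, and let $e$ be the Moreau
envelope of the result with parameter $1/t$. The parameterization is
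\cite[13.37]{VA}, with $h(z)=|z|^2/(2t)-e(z/t)$. By prox-regularity, differences
of nearby graph points satisfy $\Delta z\cdot\Delta w\ge(t-r)|\Delta w|^2$. So
$h$ is convex, and $0\preceq H\preceq(t-r)^{-1}I$ for all
$H\in\con\overline\nabla{}^2h(0)$. The linear change of coordinates between the
two graphs gives
\[
 p'\in D^*[\partial f](0\,|\,0)(w')\iff -w'\in D^*[\nabla h](0)(-p'-tw').
\]
For (a), it follows from \eqref{hess} that $w'=H(p'+tw')$ for one of those
matrices $H$. Hence $(p'+tw')\cdot w'\ge(t-r)|w'|^2$. For (b), take $w'$ to be
an eigenvector and use the first inclusion in \eqref{hess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Only the sufficiency of \eqref{iso} needs proof. By a translation and the
subtraction of $\bar y\cdot u$, we arrange that $(\bar x,\bar y)=(0,0)$. Let
$\Gamma=\gph\partial\phi$, which is locally closed at $0$. Increase $\rho$ and
decrease $\alpha$ and $\beta$ slightly, keeping $3\rho<4\alpha+\beta$, and
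enlarge $r$ if necessary so that $r\ge\rho$. Then $\rho>\alpha$, and $\Lambda$
misses the compact set
\[
 K=[-r,-\rho]\cup[-\alpha,\beta].
\]

{\it Step 1: a family of metrically regular mappings.}
Consider the linear mappings
\[
 G_{\lambda,\tau}(x,u,v,y)=(v-\lambda x,\ u+\tau y).
\]
Call $(\lambda,\tau)$ {\it singular\/} if
\begin{equation}\label{sing}
 (\lambda x',y')\in D^*\partial\phi(x',-\tau y')
 \quad\text{for some }(x',y')\ne(0,0).
\end{equation}
Since $G_{\lambda,\tau}^*(-x',y')=(\lambda x',y',-x',\tau y')$, this is
equivalent to the vanishing of the continuous function
\[
 \mu(\lambda,\tau)=\min_{|b|=1}\dist\big(G_{\lambda,\tau}^*b,\,N_\Gamma(0)\big).
\]
When $\mu(\lambda,\tau)>0$, the restriction of $G_{\lambda,\tau}$ to $\Gamma$ is
metrically regular at $0$ with modulus $1/\mu(\lambda,\tau)$, by
\cite[9.43]{VA}. The pair $(\lambda,0)$ is singular exactly when
$\lambda\in\Lambda$. Hence there are $\tau_0>0$ and $\gamma>0$ such that
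$\mu>2\gamma$ on $K\times[0,\tau_0]$.

{\it Step 2: isolation spreads through the family.}
Let $P=[-\alpha,\beta]\times[0,\tau_0]$. Suppose that $0$ is an isolated zero of
$G_{\lambda,\tau}$ on $\Gamma$ for some $(\lambda,\tau)\in P$. Metric regularity
then gives $|G_{\lambda,\tau}\omega|\ge2\gamma|\omega|$ for $\omega\in\Gamma$
near $0$. On the same neighborhood,
$|G_{\lambda',\tau'}\omega|\ge\gamma|\omega|$ for all $(\lambda',\tau')$ within
distance $\gamma$ of $(\lambda,\tau)$. Isolation holds at $(0,0)$ by
\eqref{iso}, so in finitely many such steps it reaches every point of $P$. By
compactness there is one neighborhood of $0$ in $\Gamma$ on which
\begin{equation}\label{growth}
 |G_{\lambda,\tau}\omega|\ge\gamma|\omega|
 \qquad\text{for all }(\lambda,\tau)\in P.
\end{equation}

{\it Step 3: augmentation.}
Put $R=\beta+1/\tau_0$ and $f(x,u)=\phi(x,u)+\frac R2|u|^2$. This function is
continuously prox-regular at $0$ for $0$ with the same constant $r$, and
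\[
 D^*[\partial f](0\,|\,0)(x',u')=D^*\partial\phi(x',u')+(0,Ru').
\]
For $\lambda\in K$ let $\tau(\lambda)=1/(R-\lambda)$, which lies in
$(0,\tau_0]$. Suppose that $\lambda w'\in D^*[\partial f](0\,|\,0)(w')$ with
$w'=(x',u')\ne0$. Then $\lambda\ge-r$ by Lemma~\ref{chart}(a). Also
$\lambda\notin K$, for otherwise \eqref{sing} would hold with
$\tau=\tau(\lambda)$ and $y'=(\lambda-R)u'$. Thus $\lambda>-\rho$.

Take $t$ and $h$ for $f$ from Lemma~\ref{chart}. The equations
\[
 (x,u)=\nabla h(z),\qquad (v,y+Ru)=z-t\nabla h(z)
\]
define a bi-Lipschitz parameterization $\omega=\zeta(z)$ of $\Gamma$ near $0$.
By \eqref{growth} and homotopy, $\deg(G_{\lambda,\tau}\circ\zeta)$ is constant
on $P$. Set
\[
 \nu_1=0,\qquad\nu_2=\frac1{t+\beta},\qquad\nu_3=\frac1{t-\alpha},\qquad
 \nu_4=\frac1{t-\rho}.
\]
By Lemma~\ref{chart}(b) and the preceding paragraph, all eigenvalues of matrices
in $\overline\nabla{}^2h(0)$ are less than $\nu_4$. So
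$0\preceq\nabla^2h\preceq\nu_4I$ almost everywhere near $0$. For
$\lambda\in[-\alpha,\beta]$ and $\nu=1/(t+\lambda)$ we have
\begin{equation}\label{link}
 -(t+\lambda)[\nabla h(z)-\nu z]
 =\big(v-\lambda x,\ (R-\lambda)(u+\tau(\lambda)y)\big).
\end{equation}
The right side is $G_{\lambda,\tau(\lambda)}(\zeta(z))$ with its second
component multiplied by a number at least $1/\tau_0$. Hence \eqref{growth} gives
the second part of \eqref{hyp}, for some positive constant. Finally,
\[
 \frac{(\nu_3-\nu_1)(\nu_4-\nu_2)}{(\nu_2-\nu_1)(\nu_4-\nu_3)}
 =\frac{\rho+\beta}{\rho-\alpha}>4,
\]
because $3\rho<4\alpha+\beta$. Theorem~\ref{degree}, the identity \eqref{link}
and the constancy of the degree yield $|\deg(G_{0,0}\circ\zeta)|\le1$.

{\it Step 4: uniqueness.}
The mapping $G_{0,0}\circ\zeta$ sends $z$ to $(v,u)$. Near $0$ it is open,
because $\bar M$ has the Aubin property, and it is discrete by \eqref{iso}. By
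Lemma~\ref{inj} it is injective near $0$. So $\bar M$ has a single-valued
localization, which the Aubin property makes Lipschitz continuous.
\end{proof}

\begin{proof}[Proof of the positive assertion in Corollary~\ref{five}]
We may assume $\kappa>0$, enlarging it slightly if needed. By \cite[9.40]{VA},
$|(x',y')|\le\kappa|(v',u')|$ whenever $(v',y')\in D^*\partial\phi(x',u')$. For
$\lambda\in\Lambda$ and an associated pair $(x',y')$, this gives $x'\ne0$ and
$|\lambda|\ge1/\kappa$. Lemma~\ref{chart}(a), after the normalization used above,
gives $\lambda\ge-r$. Apply Theorem~\ref{main} with $\alpha=\beta=1/\kappa$ and
$\rho=\max\{r,1/\kappa\}$.
\end{proof}

The isolation property can often be had from a theorem of Rockafellar and
Zagrodny.

\begin{proposition}[automatic isolation]\label{epi}
Suppose $\phi$ is twice epi-differentiable at $(x,u)$ for $(v,y)$, for all
$(x,u,v,y)\in\gph\partial\phi$ near $(\bar x,0,0,\bar y)$. Then \eqref{cod}
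implies \eqref{iso}.
\end{proposition}

\begin{proof}
Continuous prox-regularity persists at nearby points of the graph. So does
\eqref{cod}, by the outer semicontinuity of normal cones. At such a point, the
graphical derivative of $\partial\phi$ is contained in its coderivative
\cite{RZ}, \cite[13.57]{VA}. If $(x,y)$ were not isolated in $\bar M(v,u)$, there
would be a nonzero tangent vector $(x',0,0,y')$ to the graph at $(x,u,v,y)$.
Then $(0,y')\in D^*[\partial\phi](x,u\,|\,v,y)(x',0)$, contradicting \eqref{cod}
at that point.
\end{proof}

\section{Composite problems at the threshold}

All of our examples come from planar functions with Hessians in, or close to,
the compact set
\[
 \cH=\{\text{symmetric }2\times2\text{ matrices with one eigenvalue in }[-3,-1]
 \text{ and one in }[1,3]\}.
\]
Let $\cK$ be the closed cone $\{(\xi,H\xi)\mid\xi\in\R^2,\ H\in\cH\}$. Fix
$\alpha,\beta>0$ and put
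\[
 \rho=\frac{4\alpha+\beta}3,\qquad c=4(\alpha+\beta),\qquad d=2\alpha+\beta,
 \qquad\nu_0=\frac cd-3=\frac{\beta-2\alpha}{\beta+2\alpha}\in(-1,1).
\]

\begin{proposition}[from planar functions to optimization problems]\label{transfer}
Let $h$ have a Lipschitz continuous gradient on $\R^2$, with $\nabla h(0)=0$.
Suppose $h+\frac32|\cdot|^2$ is convex and grows superlinearly. Put
\begin{equation}\label{model}
 g=c\,\big(h+\tfrac32|\cdot|^2\big)^*,\qquad
 \phi(x,u)=g(x+u)-\tfrac d2|x|^2,\qquad(\bar x,\bar y)=(0,0).
\end{equation}
Then $g$ is finite and convex, and $\bar M(v,u)$ consists of the pairs
$(\nabla h(z)+3z-u,\ cz)$ for which
\begin{equation}\label{eqn}
 \nabla h(z)-\nu_0z=u-v/d.
\end{equation}
The coderivative $D^*\partial\phi$ is determined by $D^*[\nabla h](0)$. If
$\gph D^*[\nabla h](0)\subset\cK$, then \eqref{gap} holds.
\end{proposition}

\begin{proof}
The graph of $\partial g$ consists of the pairs $(\nabla h(z)+3z,\,cz)$. The
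relation $(v,y)\in\partial\phi(x,u)$ means that $y\in\partial g(x+u)$ and
$v=y-dx$. This gives \eqref{eqn}. By linear changes of coordinates,
\begin{align}
 (v',y')\in D^*\partial\phi(x',u')&\iff v'=y'-dx',\quad
 y'\in D^*[\partial g](0\,|\,0)(x'+u'),\notag\\
 \gph D^*[\partial g](0\,|\,0)&=
 \big\{-\big(c^{-1}(\eta+3\xi),\,\xi\big)\bigm|
 \eta\in D^*[\nabla h](0)(\xi)\big\}.\label{codg}
\end{align}
Suppose that $\gph D^*[\nabla h](0)\subset\cK$ and $\lambda\in\Lambda$. Then
$c\,\xi=(\lambda+d)(H+3I)\xi$ for some $\xi\ne0$ and $H\in\cH$. So
$c/(\lambda+d)$ lies in $(0,2]\cup[4,6]$. Since $c/6-d=-\rho$, $c/4-d=-\alpha$
and $c/2-d=\beta$, we obtain \eqref{gap}.
\end{proof}

In each example below, $\nabla h$ is directionally differentiable everywhere.
Then $\partial g$ and $\partial\phi$ are proto-differentiable, so $g$ and $\phi$
are twice epi-differentiable \cite[13.40]{VA}. Proposition~\ref{epi} therefore
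supplies \eqref{iso} along with \eqref{gap}.

The first example is a monkey saddle. Planar saddles of this kind are also
behind the counterexamples in \cite{KK} and \cite{MS}. What matters here is the
exact range of the Hessians.

\begin{example}[the extremal saddle]\label{monkey}
Let $Q$ be the rotation by $\pi/3$. Define $h_0$ on $\R^2$ by
\[
 h_0(z)=\tfrac12(3z_2^2-z_1^2)\ \text{ when }|\arg z|\le\pi/6,\qquad
 h_0(Qz)=-h_0(z).
\]
Then $\nabla h_0$ is Lipschitz continuous and piecewise linear, with Jacobians
in $\cH$, and $\gph D^*[\nabla h_0](0)\subset\cK$. For every $s>0$, the equation
$\nabla h_0(z)-\nu_0z=-se_1$ has the two solutions
\begin{equation}\label{two}
 z=\frac s{1+\nu_0}\,e_1\qquad\text{and}\qquad z=-\frac s{1-\nu_0}\,e_1 .
\end{equation}
\end{example}

\begin{proof}
On the rays $\arg z=\pm\pi/6$, the given quadratic vanishes and has gradient
$\pm\sqrt3\,(-z_2,z_1)$. So the six pieces fit together to form a $\cC^1$
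function. Their Hessians have, alternately, the eigenvalues $-1,3$ and $1,-3$.
Adjacent Hessians differ by a matrix of rank one, so the determinant is affine,
hence constantly $-3$, on the segment joining them. The trace there lies in
$[-2,2]$, and this places the segment in $\cH$. By \eqref{hess},
$\gph D^*[\nabla h_0](z)\subset\cK$ for all $z\ne0$.

It remains to consider a regular normal $(\eta,-\xi)$ to $\gph\nabla h_0$ at the
origin. By homogeneity, it satisfies $\xi\cdot\nabla h_0(z)\ge\eta\cdot z$ for
all $z$. Since $\nabla h_0(\pm e_j)=-e_j$, we get
$-\xi\cdot e_j\ge|\eta\cdot e_j|$ for $j=1,2,3$. As $e_1+e_2+e_3=0$, this forces
$\xi=\eta=0$. Taking limits of regular normals gives the inclusion in $\cK$.
Finally, \eqref{two} comes from $\nabla h_0(te_1)=-|t|e_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(a)]
We have $\nabla^2h_0\succeq-3I$ almost everywhere and
$|h_0(z)|\le\frac12|z|^2$, so Proposition~\ref{transfer} applies to $h_0$. The
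function $g$ is piecewise linear-quadratic by \cite[11.14]{VA}. By \eqref{eqn}
and \eqref{two}, the set $\bar M(ds\,e_1,0)$ contains two pairs that tend to
zero with $s$. For general $n$, take the direct sum of $\lfloor n/2\rfloor$
copies, and add $\frac\beta2(x_n+u_n)^2$ if $n$ is odd. The mapping $\bar M$ and
the coderivative are then products, so the spectrum is the union of the spectra
of the summands.
\end{proof}

\begin{proof}[Proof of the sharpness in Corollary~\ref{five}]
On the sector $|\arg z|\le\pi/6$ we have
$h_0(z)+\frac32|z|^2=z_1^2+3z_2^2$. The gradient of this function maps that
sector onto $|\arg x|\le\pi/3$, where the conjugate therefore equals
$\frac14x_1^2+\frac1{12}x_2^2$. By rotational symmetry,
\[
 \big(h_0+\tfrac32|\cdot|^2\big)^*(x)
 =\tfrac1{12}|x|^2+\tfrac16\Big[\max_je_j\cdot x\Big]^2 .
\]
Take $\alpha=\beta=3$, so that $c=24$ and $d=9$. Then $f=\phi(\cdot,0)$ is the
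function \eqref{triangle}, which is continuously prox-regular with $r=5$. By
\eqref{codg}, the relation $v'\in D^*[\partial f](0\,|\,0)(x')$ entails
\[
 24x'=-B\xi,\qquad 24v'=-(24I-9B)\xi,
\]
where $B=H+3I$ for some $H\in\cH$. Every eigenvalue $s$ of $B$ lies in
$[0,2]\cup[4,6]$ and thus satisfies $|24-9s|\ge3s$. Hence $|v'|\ge3|x'|$, and
$(\partial f)^{-1}$ has the Aubin property with modulus $\kappa\le1/3$. Equality
holds, since $\nabla^2f$ has the eigenvalue $3$ wherever it exists. Isolation
follows from Proposition~\ref{epi}, and uniqueness fails by \eqref{two}.
\end{proof}

To make two coderivatives coincide, we insert all matrices of $\cH$ as limiting
Hessians, using discs too small to affect the degree. The device is the familiar
one of varying a matrix slowly on a logarithmic scale.

\begin{proof}[Proof of Theorem~\ref{sharp}(b)]
Let $H_0=\operatorname{diag}(-1,3)$ and $\cH'=\{H\in\cH\mid H\succ-3I\}$. Choose
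a sequence $H_1,H_2,\ldots$ in $\cH'$ having every element of $\cH$ as a cluster
point. By rotating eigenvectors and moving eigenvalues, we obtain smooth paths
$P_k:\R\to\cH'$ with $P_k=H_k$ on $(-\infty,-2]$ and $P_k=H_0$ on
$[-1,\infty)$.

For $k\ge1$, let $B_k$ be the closed disc with center
$z^k=2^{-k}(\cos\frac\pi{12},\sin\frac\pi{12})$ and radius
$\epsilon_k=4^{-k-1}$. These discs are disjoint and lie in the sector
$0<\arg z<\pi/6$. For $\delta_k\in(0,1)$, define $b_k(z^k)=0$ and
\[
 b_k(z^k+w)=\tfrac12\,w\cdot
 \big[P_k\big(\delta_k\log(|w|/\epsilon_k)\big)-H_0\big]w
 \qquad\text{for } w\ne0.
\]
This function is smooth, is supported in $B_k$, and has Hessian $H_k-H_0$ near
$z^k$. Differentiation gives
\[
 H_0+\nabla^2b_k(z^k+w)=P_k\big(\delta_k\log(|w|/\epsilon_k)\big)+O(\delta_k)
\]
uniformly in $w$, with a constant depending only on $P_k$. The range of $P_k$ is
a compact subset of $\cH'$. So we can choose $\delta_k$ small enough that,
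everywhere, $H_0+\nabla^2b_k\succeq-3I$ and
$\dist(H_0+\nabla^2b_k,\cH)\le1/k$ in the operator norm. Then
$\|\nabla^2b_k\|\le7$ and $|\nabla b_k|\le7\epsilon_k$. The sum $b=\sum_kb_k$ is
therefore smooth away from $0$ and has a Lipschitz continuous gradient, with
$\nabla b(z)=O(|z|^2)$. Put
\[
 h_1(z)=\tfrac12z\cdot H_0z+b(z),\qquad h_2(z)=h_0(z)+b(z).
\]
These functions agree on the sector containing the discs. Both satisfy the
assumptions of Proposition~\ref{transfer}, and both have directionally
differentiable gradients.

We claim that
\begin{equation}\label{same}
 \gph D^*[\nabla h_1](0)=\gph D^*[\nabla h_2](0)=\cK.
\end{equation}
Since $\nabla^2h_i(z^k)=H_k$, each of the two graphs contains $\cK$. For the
reverse inclusion, consider regular coderivatives at points $z$ near $0$. For
$z\ne0$, the set $\con\overline\nabla{}^2h_i(z)$ lies within $1/k$ of $\cH$ if
$z\in B_k$, and lies in $\cH$ if $z$ is in none of the discs. At $z=0$, the term
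$\nabla b(z)=o(|z|)$ has no effect on regular normals. There the regular
coderivative is $H_0$ for $h_1$, and has graph $\{(0,0)\}$ for $h_2$. Passing to
limits with \eqref{hess} proves \eqref{same}.

The two problems \eqref{model} built from $h_1$ and $h_2$ thus have the same
coderivative, and both satisfy \eqref{gap} and \eqref{iso}. For $h_2$, the two
solutions \eqref{two} survive, because $\nabla b$ vanishes on the horizontal
axis. So $\bar M$ has no single-valued localization. For $h_1$, the Aubin
property, \eqref{iso} and \eqref{eqn} show that $\nabla h_1-\nu_0I$ is open and
discrete near $0$. It is differentiable at $0$ with the nonsingular derivative
$H_0-\nu_0I$, so its degree is $-1$. By Lemma~\ref{inj} it is injective near
$0$, and $\bar M$ has a single-valued Lipschitz continuous localization.
\end{proof}

This also bears on the question in \cite{BR} about the two derivatives of a
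monotone mapping. Let $g_1$ and $g_2$ be the convex functions built from $h_1$
and $h_2$. By \eqref{codg} and \eqref{same}, the maximal monotone mappings
$\partial g_1$ and $\partial g_2$ have the same coderivative at the origin.
Their strict graphical derivatives differ, since a nonzero $x'$ with
$dx'\in D_*[\partial g_i](0\,|\,0)(x')$ exists for $i=2$ but not for $i=1$. Even
for convex functions of two variables, then, the coderivative of the subgradient
mapping does not determine its strict graphical derivative.

\end{document}
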